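\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Beyond Averaging: A Deterministic $n^{0.472/\alpha}$ Approximation Scheme\\ for Discrete Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the type-$2$ Wasserstein barycenter of $k$ measures on $\R^d$, each with at most $n$ atoms. Wang and Xie obtained a $(1+\alpha)$-approximation by solving a linear program over a candidate support of size $(nk)^{\lceil1/\alpha\rceil}$, or $n^{\lceil1/\alpha\rceil}$ if randomization is allowed. We construct, deterministically and for arbitrary weights, a candidate support of size $f(\alpha)\,k\,n^{0.472/\alpha+O(1)}$ with the same guarantee. The resulting algorithm runs in time $f(\alpha)\,n^{0.472/\alpha}$ times a fixed polynomial in the input size. Thus the exponent of $k$ no longer depends on $\alpha$, and the leading term in the exponent of $n$ is less than half that of the randomized scheme. The main ingredient is an explicit cover of the convex hull of $N$ points in the unit ball by $f(\eps)N^{0.472/\eps+O(1)}$ balls of radius $\sqrt\eps$, which improves the exponent $1/\eps$ of Maurey's empirical method.
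\end{abstract}

\section{Introduction}

Wasserstein barycenters average probability measures by moving mass rather than by mixing it. The underlying distance is defined by
\[
W_2^2(\PP,\mathbb Q)=\inf_{\Pi}\int\|x-y\|^2\,d\Pi(x,y),
\]
where $\Pi$ ranges over the couplings of $\PP$ and $\mathbb Q$. Our input consists of measures $\PP_1,\dots,\PP_k$ with supports $\Xi_1,\dots,\Xi_k\subseteq\R^d$, each of size at most $n$, and positive weights $\lambda_1,\dots,\lambda_k$ that sum to one. All data are rational, and $d$ is part of the input. The problem is
\begin{equation}\label{eq:wb}
v^*=\inf_{\PP}\ \sum_{i\in[k]}\lambda_iW_2^2(\PP,\PP_i).\tag{WB}
\end{equation}
A measure of objective value at most $(1+\alpha)v^*$ is a $(1+\alpha)$-approximate barycenter. We study how quickly one can be computed.

\subsection{Literature review}

Problem \eqref{eq:wb} goes back to Agueh and Carlier \cite{AC}. Its discrete case is a linear program of exponential size \cite{ABM}. Altschuler and Boix-Adser\`a showed that it is solvable in polynomial time for fixed $d$ \cite{AB1} and NP-hard in general \cite{AB2}. W\"arns\"ater, Ringh and Karlsson \cite{WRK} recently gave another exact algorithm for fixed $d$.

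In arbitrary dimension, Borgwardt \cite{Bor} and von Lindheim \cite{Lin} obtained the ratio $2$. The closest work to ours is that of Wang and Xie \cite{WX}, who gave the first polynomial-time approximation scheme. They restrict the barycenter to averages of $t$ input atoms and prove the ratio $1+1/t$. With $t=\lceil1/\alpha\rceil$, their deterministic algorithm takes time $\tilde O((nk)^{t+3}d)$, and their randomized algorithm takes time $\tilde O(n^{t+3}k^3d)$. We know of no published improvement of the coefficient of $1/\alpha$ in either bound.

The averaging step is Maurey's empirical method \cite{Pis}, known in clustering through Inaba, Katoh and Imai \cite{IKI}. Its analysis is tight. If the measures are point masses at $k$ orthonormal vectors, the best average of $t$ atoms has a ratio that tends to $1+1/t$ as $k$ grows. We therefore use candidates of a different kind.

Our construction draws on several known ideas. Sampling from one distribution by indexing into samples from another, at a cost equal to their relative entropy, is the rejection method of Harsha et al.\ \cite{HJMR}. Reweighting a measure by a Gaussian observation, with entropy as the measure of progress, comes from stochastic localization \cite{Eld,EM}. Alternating such a filter with recentering is reminiscent of data-dependent hashing \cite{AR}. Refining a model until it passes its own tests follows the regularity argument of \cite{TTV}, and we use Csisz\'ar's inequality for information projections \cite{Csi}. The derandomization uses sketches \cite{AMS,CCF} and walks on expanders \cite{GG,Hea}.

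\subsection{Summary of contributions}

\begin{enumerate}
\item[(i)] We give a deterministic algorithm that computes a $(1+\alpha)$-approximate barycenter in time $f(\alpha)\,n^{0.472/\alpha}$ times a polynomial in the input size whose degree is independent of $\alpha$ (Theorem~\ref{thm:main}). The candidate supports compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Construction & Type & Support size for ratio $1+\alpha$\\ \hline
Wang and Xie \cite{WX} & deterministic & $(nk)^{\lceil1/\alpha\rceil}$\\
Wang and Xie \cite{WX} & randomized & $n^{\lceil1/\alpha\rceil}$\\
Theorem~\ref{thm:main} & deterministic & $f(\alpha)\,k\,n^{0.472/\alpha+O(1)}$\\ \hline
\end{tabular}
\end{center}
\item[(ii)] We prove the underlying covering theorem for convex hulls (Theorem~\ref{thm:cover}). Its proof combines sampling with a derandomized Gaussian reweighting. These two operations, analyzed one step at a time, stop at the coefficient $1/2$. We pass this value by comparing different stages of the search: if sampling is expensive at an early stage, then it must become cheaper later.
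\item[(iii)] We obtain the same reduction of the exponent for the candidate support of sparse barycenters (Theorem~\ref{thm:sparse}).
\end{enumerate}
The improvement is asymptotic. The function $f$ and the additive constant in the exponent are very large, so the bounds are better only for small fixed $\alpha$ and large inputs. We do not claim that $0.472$ is optimal.

Section~\ref{sec:prelim} recalls the reduction to candidate supports. Section~\ref{sec:lists} builds two explicit lists that replace random choices, and Section~\ref{sec:cover} uses them to cover a convex hull. Section~\ref{sec:bary} derives the barycenter algorithm, Section~\ref{sec:ext} treats sparse barycenters, and Section~\ref{sec:end} lists open questions.

\medskip\noindent\textbf{Notation.} Norms are Euclidean, $[k]=\{1,\dots,k\}$, and $P_U$ is the orthogonal projection onto a subspace $U$. We write $\Delta_N$ for the probability simplex, $\E_pF=\sum_\omega p(\omega)F(\omega)$, and $\KL p\pi=\E_p\ln(p/\pi)$. Throughout,
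\[
\kappa=0.471,\qquad \eta=10^{-5},\qquad \delta=\eta^5 .
\]
The letter $C$ denotes an absolute constant and $f$ a computable function of the displayed arguments. Both may change from line to line. To \emph{list} at most $B$ objects means to produce them deterministically in time $B$ times a fixed polynomial in the input size.

\section{Preliminary results}\label{sec:prelim}

\subsection{Candidate-support reduction}

For a finite set $S\subseteq\R^d$, let $v(S)$ be the value of \eqref{eq:wb} over measures supported on $S$. A tuple $(x_1,\dots,x_k)\in\Xi_1\times\dots\times\Xi_k$ has centroid $c=\sum_i\lambda_ix_i$ and variance $V=\sum_i\lambda_i\|x_i-c\|^2$. Its cost at a point $w$ is $\sum_i\lambda_i\|x_i-w\|^2=V+\|w-c\|^2$. The framework of Wang and Xie can therefore be stated as follows.

\begin{lemma}[{\cite[Lemmas 2 and 3, Theorem 1]{WX}}]\label{lem:wx}
Suppose that for every tuple there is $w\in S$ with $\|w-c\|^2\le\alpha V$. Then $v(S)\le(1+\alpha)v^*$. A measure attaining $v(S)$ is obtained from a linear program with at most $nk$ dual variables and a separation oracle that uses $O(nkd|S|)$ arithmetic operations.
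\end{lemma}

\subsection{Averaging, entropy and expanders}

If a distribution has mean $c$ and variance $V$, the average of $t$ independent draws is at expected squared distance $V/t$ from $c$. Hence some average $y$ of $t$ points of its support satisfies
\begin{equation}\label{eq:maurey}
\|y-c\|^2\le V/t .
\end{equation}
We also use the Gibbs inequality: for $p,\pi\in\Delta_N$ and $F\in\R^N$,
\begin{equation}\label{eq:gibbs}
\E_pF\le\KL p\pi+\ln\E_\pi e^F .
\end{equation}

\begin{lemma}\label{lem:exp}
For every perfect square $m$ and $\beta\in(0,1/2)$, one can construct in time $(m/\beta)^{C}$ a regular multigraph on $m$ vertices, of degree at most $\beta^{-C}$, whose transition matrix $M$ has the following properties under the uniform distribution on vertices.
\begin{enumerate}
\item[(a)] If $F$ is vector-valued and $\E F=0$, then $\E\|MF\|^2\le\beta^2\,\E\|F\|^2$.
\item[(b)] If $F\ge0$ and $\sigma_1,\dots,\sigma_T$ is a stationary walk, then $\E\prod_jF(\sigma_j)\le(\E F+\beta\max F)^T$.
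\end{enumerate}
\end{lemma}
\begin{proof}
A suitable power of the Margulis--Gabber--Galil graph \cite{GG} satisfies $\|M-J\|\le\beta$, where $J$ is the averaging operator. This gives (a). For (b), let $\Lambda$ denote multiplication by $\sqrt F$. The expectation equals $\ip{\sqrt F}{(\Lambda M\Lambda)^{T-1}\sqrt F}$ in $L^2$ of the uniform distribution, and $\|\Lambda M\Lambda\|\le\|\Lambda J\Lambda\|+\beta\|\Lambda\|^2=\E F+\beta\max F$.
\end{proof}

\section{Deterministic counterparts of two random experiments}\label{sec:lists}

In this section and the next, $x_1,\dots,x_N$ are points of the unit ball and $N\ge2$. We write $L=\ln N$, and $z_p=\sum_\omega p(\omega)x_\omega$ for $p\in\Delta_N$.

\subsection{Sampling relative to a known distribution}

The first list imitates an average of $s$ draws from an unknown distribution $p$. Its size depends on the relative entropy of $p$ with respect to a known distribution.

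\begin{lemma}\label{lem:sample}
Given $\pi\in\Delta_N$ and integers $s\ge1$, $b\ge0$, one can list at most $f(s)N^{b+C\sqrt s}$ vectors in the span of the points with the following property. For every $p\in\Delta_N$ with $\KL p\pi\le bL/s+1$, there is a random vector $y$ such that
\[
\E y=z_p,\qquad \E\|y-z_p\|^2\le1/s,\qquad \Pr[y\text{ is not listed}]\le\beta:=\eta^2\delta/2 .
\]
\end{lemma}
\begin{proof}
Take a prime $m\in[8sN,16sN]$. Distribute the residues modulo $m$ among the indices so that $\omega$ owns at least $\lfloor m(\pi(\omega)+1/N)/2\rfloor$ of them. Its share $r(\omega)$ is then at least $\pi(\omega)/2+1/(4N)$. Draw residues $A,B$ uniformly and independently, and let $\omega_i$ be the owner of $A+iB$ for $i\in[m]$. The $\omega_i$ are pairwise independent with law $r$.

Put $\ell(\omega)=sp(\omega)/r(\omega)\le m$. Using independent coins, keep position $i$ with probability $\min\{1,(\ell(\omega_i)-i+1)_+\}$. Let $I$ be the set of kept positions. We have $\sum_{i\in[m]}\min\{1,(\ell-i+1)_+\}=\ell$ for $0\le\ell\le m$. By pairwise independence, for any vector-valued $F$ the sum $\sum_{i\in I}F(\omega_i)$ therefore has mean $s\E_pF$ and variance at most $s\E_p\|F\|^2$. Thus $y=s^{-1}\sum_{i\in I}x_{\omega_i}$ has the required moments. Also $\E|I|=s$, so $|I|\le2s/\beta$ with probability at least $1-\beta/2$.

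A kept position satisfies $i\le1+\ell(\omega_i)$, so $\ln i\le\ln(2s)+(\ln(p(\omega_i)/r(\omega_i)))_+$. Since $\ln t\le t/e$,
\[
\E_p(\ln(p/r))_+\le\KL pr+1/e\le\KL p\pi+\ln2+1/e\le bL/s+3 .
\]
The sum $\sum_{i\in I}\ln i$ thus has mean at most $bL+s\ln(2e^3s)$. Its variance is at most $s\ln^2m$, again by pairwise independence. By Chebyshev's inequality, with probability at least $1-\beta/2$,
\[
\prod_{i\in I}i\le R:=N^b(2e^3s)^s\,m^{\sqrt{2s/\beta}} .
\]

List the vector $y$ for each of the $m^2$ pairs $(A,B)$ and each set $I$ that satisfies these two bounds. The number of such sets is at most
\[
R\sum_{|I|\le2s/\beta}\ \prod_{i\in I}\frac1i\le R\,(2+\ln m)^{2s/\beta}\le f(s)RN .
\]
They form a family closed under taking subsets, so depth-first search enumerates them.
\end{proof}

\subsection{Gaussian observations of an unknown direction}

The second list imitates the function $\omega\mapsto\ip{T\mu u+\sqrt T\,G}{x_\omega}$, where $u$ is an unknown unit vector and $G$ is a standard Gaussian vector. The logarithm of its size is essentially $T\mu^2/2$, the relative entropy of this Gaussian shift.

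\begin{lemma}\label{lem:gauss}
There is an absolute constant $\mu_0$ such that, for integers $\mu\ge\mu_0$ and $T\ge1$, one can list at most $f(\mu)N^C\exp(T(\mu^2/2+C\mu))$ functions $\varphi:[N]\to\mathbb Q$ with the following property. For every unit vector $u$ in the span of the points, there is a random member $\varphi$ of the list whose noise $\nu(\omega)=\varphi(\omega)-T\mu\ip u{x_\omega}$ satisfies
\[
\E\,e^{\theta\nu(\omega)}\le e^{(\theta^2/2+\eta^2)T}\qquad\text{for all }\omega\in[N]\text{ and }|\theta|\le2 .
\]
\end{lemma}
\begin{proof}
Work in orthonormal coordinates of the span, so that $d\le N$. Let $\zeta>0$ be a small absolute constant, and put
\[
\beta=\zeta e^{-6\mu},\qquad 
B=\left\lceil\frac{\ln(1/\beta)}{\Pr[\mathcal N(0,1)\in[\mu,\mu+\zeta]]}\right\rceil\le e^{\mu^2/2+C\mu}.
\]
Let $r$ and then $Q$ be sufficiently large powers of two, depending only on $\mu$.

\emph{Seeds.} Let $A:\R^d\to\R^r$ be the sketch that multiplies the coordinates by $4$-wise independent signs and adds them into $r$ buckets, chosen by an independent, pairwise independent hash function. It is uniform over $(Nr)^C$ choices. Expanding the square gives the standard estimates \cite{AMS,CCF}
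\begin{equation}\label{eq:sketch}
\E\|Ax\|^2=\|x\|^2,\qquad \operatorname{Var}\|Ax\|^2\le2\|x\|^4/r .
\end{equation}
Let $G_1,\dots,G_B$ be independent standard Gaussian vectors in $\R^r$. Cut the line into $Q$ intervals of equal Gaussian mass and fix a rational point in each. Round every coordinate of $G_i$ to the point of its interval, obtaining $\hat G_i$. The \emph{seed} $\sigma=(A,\hat G_1,\dots,\hat G_B)$ is uniform on a set of size $f(\mu)N^C$. We may take this size to be a power of four. For $i\in[B]$, let $\varphi_{\sigma,i}(\omega)$ be $\ip{\hat G_i}{Ax_\omega}$ truncated to $[-2\mu,2\mu]$.

\emph{One step.} Given $u$, put $u'=Au/\|Au\|$. Let $i$ be the first index with $\ip{G_i}{u'}\in[\mu,\mu+\zeta]$. If $Au=0$ or there is no such index, take $i=1$. Fix $\omega$, and write $x=x_\omega$ and $\nu_1=\varphi_{\sigma,i}(\omega)-\mu\ip ux$. Always $|\nu_1|\le3\mu$. Outside an event of probability at most $3\beta$, the following all hold.
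\begin{itemize}
\item $Au\ne0$, $\|Ax\|\le1+\zeta$ and $\mu|\ip{u'}{Ax}-\ip ux|\le\zeta$. This follows for large $r$ from \eqref{eq:sketch}, applied to $u$, $x$ and $u+x$.
\item A suitable index exists, by the choice of $B$.
\item $\max_j\|\hat G_j-G_j\|\le\zeta$, for large $Q$.
\end{itemize}
Condition on $A$ and on the existence of the index. The component of $G_i$ orthogonal to $u'$ is still standard Gaussian. Its inner product $\Gamma$ with $Ax$ is thus a centered Gaussian of variance at most $\|Ax\|^2$. When the three conditions hold,
\[
\ip{\hat G_i}{Ax}=\mu\ip ux+\Gamma+O(\zeta),
\]
with a universal implied constant. The last term also absorbs the use of finite precision for the orthonormal coordinates. Truncation occurs only if $|\Gamma|>\mu-O(\zeta)$, and it moves $\nu_1$ toward zero without changing its sign. Consequently, for $|\theta|\le2$,
\[
\E e^{\theta\nu_1}\le e^{\theta^2/2+O(\zeta)}+\Pr\big[(1+\zeta)|\mathcal N(0,1)|>\mu-O(\zeta)\big]+3\beta e^{6\mu}\le e^{\theta^2/2}+\eta^2/2,
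\]
provided that $\zeta\le\eta^2/2$ is small enough and $\mu_0$ is large enough.

\emph{Many steps.} Place the graph of Lemma~\ref{lem:exp} on the seeds. Its degree is at most $e^{C\mu}$. List the functions $\sum_{j\le T}\varphi_{\sigma_j,i_j}$ over all walks $\sigma_1,\dots,\sigma_T$ and all $i_1,\dots,i_T\in[B]$. This list has the stated size. For the random member, take a stationary walk and draw the $i_j$ independently from the conditional law of $i$ given $\sigma=\sigma_j$. This law does not depend on $\omega$ or $\theta$. Apply Lemma~\ref{lem:exp}(b) to $F(\sigma)=\E[e^{\theta\nu_1}\mid\sigma]\le e^{6\mu}$. It gives
\[
\E e^{\theta\nu(\omega)}\le(e^{\theta^2/2}+\eta^2/2+\zeta)^T\le e^{(\theta^2/2+\eta^2)T}.\qedhere
\]
\end{proof}

\section{An algorithm for covering a convex hull}\label{sec:cover}

We now cover $\operatorname{conv}\{x_1,\dots,x_N\}$ by balls of squared radius about $\eps$. We assume that $\eps$ is below a sufficiently small absolute constant, since otherwise \eqref{eq:maurey} gives a cover of size $N^C$. By repeating points, we also assume that $N$ exceeds a sufficiently large absolute constant. Set
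\[
\xi=\eta^3\eps,\qquad \mu=\big\lceil\sqrt{\kappa/\eps}\,\big\rceil,\qquad T=\lfloor\eta^4L/6\rfloor .
\]

\subsection{States and moves}

The algorithm is a tree search. A \emph{state} consists of a subspace $U$, a compact convex set $\cC\subseteq\Delta_N$, and a function $\Phi:[N]\to\mathbb Q$. Its \emph{model} is the distribution
\[
\pi=\arg\min_{p\in\cC}H(p),\qquad\text{where }H(p)=\E_p[\ln p-\Phi].
\]
All members of $\cC$ will have coordinates at least $\xi/N$. We have $H(p)-H(\pi)=\KL p\pi+\ip{\nabla H(\pi)}{p-\pi}$, so first-order optimality gives Csisz\'ar's inequality
\begin{equation}\label{eq:pyth}
\KL p\pi\le H(p)-H(\pi)\qquad\text{for all }p\in\cC .
\end{equation}
The algorithm computes a rational $\tilde\pi\in\Delta_N$ with $\|\tilde\pi-\pi\|_1\le\xi/(2N)$. Hence $\tilde\pi\ge\pi/2$ and $\|z_{\tilde\pi}-z_\pi\|\le\xi$.

To \emph{extend} a state by a vector $y$, replace $U$ by $U+\R y$ and branch over the points $\hat c$ of a $\xi$-net of the unit ball of $U$. In each branch, output $\hat c$ and add the constraint $\|P_Uz_p-\hat c\|\le2\xi$ to $\cC$. There are three kinds of moves, each with a \emph{price}.
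\begin{itemize}
\item \emph{Centering}, of price $0$: extend by $z_{\tilde\pi}$.
\item \emph{Sampling}, of price $b$: choose integers $1\le s\le\lceil1/\eps\rceil$ and $b\ge0$, and extend by a vector from the list of Lemma~\ref{lem:sample} for $(\tilde\pi,s,b)$.
\item \emph{Tilting}, of price $\kappa T/(2\eps L)$: add to $\Phi$ a function from the list of Lemma~\ref{lem:gauss} for $(\mu,T)$.
\end{itemize}

\begin{algorithm}[htbp]
\caption{Entropy-guided covering of a convex hull}\label{alg:cover}
\begin{algorithmic}[1]
\State \textbf{Input}: Points $x_1,\dots,x_N$ in the unit ball and an accuracy $\eps$.
\State For every average $y_0$ of $\lceil\eta/\eps\rceil$ points, form the state with $U=\{0\}$, $\Phi=0$ and
\[
\cC=\{p\in\Delta_N:\ \min_\omega p(\omega)\ge\xi/N,\ \|z_p-y_0\|^2\le2\eps/\eta\}.
\]
Extend it by $y_0$, and call the resulting states the roots.
\State From each root, explore all sequences of at most $2\eta^{-6}$ moves whose total price is at most $(\kappa+25\eta)/\eps+3\eta^{-7}$.
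\State \textbf{Output}: All net points $\hat c$ produced during the search.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cover}
Given $N$ points in the unit ball and $\eps\in(0,1]$, one can list at most $f(\eps)N^{0.4715/\eps+C}$ points such that every point of the convex hull is within distance $\sqrt\eps$ of one of them.
\end{thm}

\subsection{Progress made by a single move}

Fix a target $c=z_q$. Mixing $q$ with the uniform distribution, with weight $2\xi$ on the latter, moves $c$ by at most $4\xi$. We may therefore assume that $\min_\omega q(\omega)\ge2\xi/N$, and we account for this error at the end.

We follow a branch on which $\|y_0-c\|^2\le\eps/\eta$, as \eqref{eq:maurey} permits, and on which every extension uses a net point with $\|\hat c-P_Uc\|\le\xi$. At each state of such a branch we have $q\in\cC$, and
\begin{equation}\label{eq:inv}
\|P_U(z_p-c)\|\le3\xi,\qquad \|P_{U^\perp}z_p\|^2\le2\eps/\eta\qquad\text{for all }p\in\cC .
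\end{equation}
Let $\rho=P_{U^\perp}c$ be the residual, and define
\[
D=\frac{\|\rho\|^2}{\eps},\qquad h=\frac{H(q)-H(\pi)}{L},\qquad a(p)=\frac{\ip{z_p}{\rho}}{\eps}.
\]
Here $D$ is the remaining error, and the goal is $D\le1$. The quantity $h\ge0$ bounds the information that the model lacks about $q$. At the root, $D\le1/\eta$ and $h\le1$. An extension enlarges $U$ and shrinks $\cC$, so it increases neither $D$ nor $h$. The tilting moves that we select will leave $D$ unchanged and decrease $h$. Both bounds therefore hold along the whole branch.

When $D>1$, the cost of sampling is governed by
\[
g=\min\left\{\frac{\KL p\pi}{L\,a(p)^2}:\ p\in\cC,\ a(p)\ge\eta\right\}.
\]
Since $a(q)=D$, the distribution $q$ is admissible, and \eqref{eq:pyth} gives
\begin{equation}\label{eq:basic}
gD^2\le h .
\end{equation}

\begin{lemma}\label{lem:smove}
If $D>1$, some sampling move of price at most $(1+\eta)\delta g/\eps+3/\eta$ decreases $D$ by at least $\delta$.
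\end{lemma}
\begin{proof}
Let $p$ attain $g$, and write $a=a(p)$. Take $s=\lceil(1+\eta)\delta/(a^2\eps)\rceil\le\lceil1/\eps\rceil$ and $b=\lceil sga^2\rceil$. By \eqref{eq:inv}, $a^2\le2D/\eta$, so $ga^2\le2/\eta$ by \eqref{eq:basic}. This gives the bound on the price. Moreover $\KL p{\tilde\pi}\le ga^2L+\ln2\le bL/s+1$, so Lemma~\ref{lem:sample} supplies a random vector $y$.

Put $y'=P_{U^\perp}y$. Then $\E\ip{y'}\rho=a\eps$. Using $a\ge\eta$ and $\delta=\eta^5$,
\[
\E\|y'\|^2\le\frac{2\eps}\eta+\frac1s\le\frac{a^2\eps}{\delta}\Big(2\eta^2+\frac1{1+\eta}\Big)\le\frac{a^2\eps}{\delta(1+\eta/2)} .
\]
With $\theta=\delta(1+\eta/2)/a$, it follows that
\[
\E\|\rho-\theta y'\|^2\le\eps\,(D-\delta-\eta\delta/2)\le(1-\beta)\,\eps\,(D-\delta),
\]
where $\beta=\eta^2\delta/2$ and we used $D\le1/\eta$. The vector $y$ is listed with probability at least $1-\beta$. Hence some listed $y$ has $\|\rho-\theta y'\|^2\le\eps(D-\delta)$, and we extend by it.
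\end{proof}

The next lemma shows that, unless sampling is almost free, we can decrease $h$ at a price of about $\kappa/\eps$ per unit.

\begin{lemma}\label{lem:tmove}
If $D>1/\kappa$ and $g\ge\eta^2$, some tilting move decreases $h$ by at least $(1-8\eta)T/(2L)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gauss} to $u=\rho/\|\rho\|$, with $\theta=1$, $2$ and $-\eta$. By Markov's inequality, there is a listed $\varphi$ for which each of $\E_\pi e^\nu$, $\E_\pi e^{2\nu}$ and $\E_qe^{-\eta\nu}$ is at most four times the bound on its expectation. Since $N$ is large, $\ln4\le\eta^2T/2$. Using Jensen's inequality for the third quantity, we obtain
\[
\ln\E_\pi e^{\nu}\le(1/2+\eta)T,\qquad \ln\E_\pi e^{2\nu}\le3T,\qquad \E_q\nu\ge-2\eta T .
\]
Let $\tau=\mu\sqrt{\eps/D}$, so that $\E_p\varphi=T\tau a(p)+\E_p\nu$. From $\sqrt\kappa\le\mu\sqrt\eps\le1$ and $D>1/\kappa$ we get $\tau\le1\le\tau D$. In particular,
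\begin{equation}\label{eq:gainq}
\E_q\varphi\ge(1-2\eta)T .
\end{equation}

We claim that
\begin{equation}\label{eq:gainp}
\E_p\varphi-\KL p\pi\le(1/2+2\eta)T\qquad\text{for all }p\in\cC .
\end{equation}
If $a(p)<\eta$, this follows from \eqref{eq:gibbs} with $F=\nu$. If $a=a(p)\ge\eta$, then $\KL p\pi\ge\eta^2a^2L\ge6T(a/\eta)^2$. In this case \eqref{eq:gibbs} with $F=2\nu$ gives
\[
\E_p\varphi-\KL p\pi\le aT+\tfrac32T-\tfrac12\KL p\pi\le T\big(a+\tfrac32-3(a/\eta)^2\big)<0 .
\]

After the move, the objective is $H'(p)=H(p)-\E_p\varphi$. By \eqref{eq:pyth} and \eqref{eq:gainp}, its minimum over $\cC$ is at least $H(\pi)-(1/2+2\eta)T$. By \eqref{eq:gainq}, $H'(q)\le H(q)-(1-2\eta)T$. Subtracting the two bounds proves the lemma.
\end{proof}

\subsection{Comparing early and late states}

Inequality \eqref{eq:basic} corresponds to sampling from the target $q$ itself. The model of a later state is another distribution from which one could have sampled. If $h$ decreases little between the two states, this alternative is cheap. We call a state \emph{centered} if the centering move would decrease $D$ by less than $\delta$.

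\begin{lemma}\label{lem:compare}
Let state $i$ precede state $j$ on the branch, with no tilting move between them. Suppose that state $j$ is centered, $D_i>1$, and $D_i-D_j\ge2\eta$. Then
\[
g_i\,(D_i-D_j-\eta)^2\le h_i-h_j .
\]
\end{lemma}
\begin{proof}
The two states have the same objective $H$, and $\pi_j\in\cC_j\subseteq\cC_i$. By \eqref{eq:pyth},
\[
\KL{\pi_j}{\pi_i}\le H(\pi_j)-H(\pi_i)=L(h_i-h_j).
\]
It remains to show that $a_i(\pi_j)\ge D_i-D_j-\eta$. This is at least $\eta$, so $\pi_j$ is then admissible in the definition of $g_i$.

Write $z=z_{\pi_j}$ and $\tilde z=z_{\tilde\pi_j}$. The vector $\rho_i-\rho_j$ lies in $U_j$, has norm at most $1$, and has inner product $\eps(D_i-D_j)$ with $c$. By \eqref{eq:inv} at state $j$,
\[
\ip z{\rho_i-\rho_j}\ge\eps(D_i-D_j)-3\xi .
\]
Since state $j$ is centered,
\[
\ip{\tilde z}{\rho_j}^2\le\delta\eps\,\|P_{U_j^\perp}\tilde z\|^2\le\delta\eps\cdot3\eps/\eta=3\eta^4\eps^2 .
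\]
Hence $\ip z{\rho_j}\ge-2\eta^2\eps-\xi$. Adding the two estimates gives $a_i(\pi_j)\ge D_i-D_j-2\eta^2-4\eta^3$, which suffices.
\end{proof}

The constant $\kappa$ comes from integrating these constraints.

\begin{lemma}\label{lem:integral}
Let $\bar g,\bar h$ be nonnegative step functions on $[1,\infty)$, with $\bar h\le h_0$ and $\bar g(x)=0$ for $x\ge2.129$. Suppose that $\bar g(x)x^2\le\bar h(x)$ for all $x$, and that
\[
\bar g(x)(x-y)^2\le\bar h(x)-\bar h(y)\qquad\text{whenever }y\ge1\text{ and }x-y\ge1/8 .
\]
Then $\int_1^\infty\bar g\le\kappa h_0$.
\end{lemma}
\begin{proof}
For $t\in[0,\kappa]$ put $X(t)=1/(1-t)$. Then $X'=X^2$ and $X(\kappa)=1.89035\ldots$. Let $\psi$ solve
\[
\psi'=X\,(\psi^2-\psi-1),\qquad \psi(0)=X(\kappa)-1 .
\]
With $\gamma=(1+\sqrt5)/2$, the solution is given by
\[
\frac{\gamma-\psi(t)}{\psi(t)+1/\gamma}=\frac{\gamma-\psi(0)}{\psi(0)+1/\gamma}\,X(t)^{\sqrt5}=(0.48241\ldots)\,X(t)^{\sqrt5}.
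\]
So $\psi$ is decreasing. At $t=\kappa$ the right side is $2.0035\ldots$, which gives $\psi(\kappa)=0.1264\ldots$.

Put $Y=X(1+\psi)$. Then $Y'=X^2\psi^2=(Y-X)^2$ and $Y-X\ge\psi>1/8$. Also $Y(0)=X(\kappa)$ and $Y(\kappa)=2.1293\ldots$. Thus $X$ and $Y$ parametrize two adjacent intervals that together contain the support of $\bar g$. Changing variables,
\[
\int_1^\infty\bar g=\int_0^\kappa\big[\bar g(X)X^2+\bar g(Y)(Y-X)^2\big]dt
\le\int_0^\kappa\big[\bar h(X)+\bar h(Y)-\bar h(X)\big]dt\le\kappa h_0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\emph{First phase.} While $D>1/\kappa$, use Lemma~\ref{lem:smove} if $g<\eta^2$ and Lemma~\ref{lem:tmove} otherwise.

\emph{Second phase.} While $1<D\le1/\kappa$, use the centering move if the state is not centered and Lemma~\ref{lem:smove} otherwise.

\emph{Number of moves.} Each centering or sampling move decreases $D$ by at least $\delta$, so there are at most $\eta^{-6}$ of them. Each tilting move decreases $h$ by at least $\eta^4/20$, so there are at most $20\eta^{-4}$ of them. The branch therefore reaches $D\le1$ within $2\eta^{-6}$ moves.

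\emph{Total price.} The terms $3/\eta$ in Lemma~\ref{lem:smove} add up to at most $3\eta^{-7}$, and we set them aside. Let $h_0$ be the value of $h$ at the end of the first phase. The sampling moves of that phase cost at most $\eta^{-6}\cdot2\delta\eta^2/\eps=2\eta/\eps$. By Lemma~\ref{lem:tmove}, its tilting moves cost at most $\kappa(1-h_0)/((1-8\eta)\eps)$.

Number the states at which the second phase samples as $1,\dots,J$, in order. They are all centered, and they satisfy $D_j-D_{j+1}\ge\delta$ and $1<D_j\le1/\kappa$. On the interval
\[
I_j=\big[1+(J-j)\delta,\ 1+(J-j+1)\delta\big)
\]
define $\bar g=(1-16\eta)^2g_j$ and $\bar h=h_j$. To the right of these intervals, define $\bar g=0$ and $\bar h=h_0$.

We check the hypotheses of Lemma~\ref{lem:integral}. If $x\in I_j$, then $x\le D_j+\delta\le1/\kappa+\delta<2.129$, and \eqref{eq:basic} gives $\bar g(x)x^2\le\bar h(x)$. If $x\in I_i$, $y\in I_j$ and $x-y\ge1/8$, then $i<j$ and
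\[
D_i-D_j-\eta\ge(j-i)\delta-\eta\ge x-y-2\eta\ge(1-16\eta)(x-y).
\]
So Lemma~\ref{lem:compare} gives the second hypothesis. For $x$ to the right of the intervals, both hypotheses are immediate. We conclude that $\delta\sum_jg_j\le\kappa h_0/(1-16\eta)^2$. The total price is at most
\[
\frac1\eps\left[2\eta+\frac{\kappa(1-h_0)}{1-8\eta}+\frac{(1+\eta)\kappa h_0}{(1-16\eta)^2}\right]+3\eta^{-7}\le\frac{\kappa+25\eta}{\eps}+3\eta^{-7}.
\]
Algorithm~\ref{alg:cover} therefore explores this branch. The last net point on it is within $\sqrt\eps+5\xi\le\sqrt{(1+\eta)\eps}$ of the original target.

\emph{Size.} Every subspace has dimension at most $C$, so every net has at most $f(\eps)$ points. By Lemmas~\ref{lem:sample} and~\ref{lem:gauss}, a move with given kind and parameters and of price $b$ has at most $f(\eps)N^{b+C/\sqrt\eps}$ outcomes. For tilting, this uses $\mu^2\le\kappa/\eps+C/\sqrt\eps$ and $T\le L$. The depth is at most $C$, and there are at most $f(\eps)$ sequences of kinds and parameters. There are at most $f(\eps)N^{\eta/\eps+1}$ roots. Hence the number of states is at most
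\[
f(\eps)N^{(\kappa+26\eta)/\eps+C/\sqrt\eps}\le f(\eps)N^{(\kappa+27\eta)/\eps+C}.
\]
Running the algorithm with $\eps/(1+\eta)$ in place of $\eps$ gives the stated accuracy and size, because $(1+\eta)(\kappa+27\eta)<0.4715$.

\emph{Computation.} Each set $\cC$ is given by rational linear and convex quadratic inequalities. On the branch above, it contains the ball of radius $\xi/N$ about $q$ in the affine hull of $\Delta_N$, and $H$ is convex and Lipschitz on it. The ellipsoid method \cite{GLS} then finds, in polynomial time, a point of $\cC$ whose value is within $(\xi/N)^2/8$ of the minimum. By \eqref{eq:pyth} and Pinsker's inequality, this point can serve as $\tilde\pi$. A state at which the method finds no feasible point within this time is not expanded. Since the depth is constant, all numbers have polynomial bit length.\qed

\section{The barycenter algorithm for general weights}\label{sec:bary}

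Two steps remain. The error must be measured against the variance of a tuple rather than against a fixed radius, and the $nk$ input atoms must be replaced by $f(\alpha)n$ of them.

\subsection{Error relative to the variance}

\begin{lemma}\label{lem:normalize}
Given $N$ points of $\R^d$, weights $(\theta_1,\dots,\theta_K)\in\Delta_K$ and $\alpha\in(0,1]$, one can list at most $f(\alpha,K)N^{0.472/\alpha+C}$ points with the following property. Choose any $K$ of the given points, with repetition allowed, and let $c'$ and $V'$ be their mean and variance under these weights. Then some listed $w$ satisfies $\|w-c'\|^2\le(1-10\eta)\alpha V'$.
\end{lemma}
\begin{proof}
Do the following for each average $y$ of $1/\eta$ given points. For each given point $x$, choose a rational $r_x$ between $\|x-y\|$ and $(1+\eta)\|x-y\|$. Apply Theorem~\ref{thm:cover}, with $\eps=\alpha/(1+20\eta)$, to the origin together with the points $(x-y)/r_x$ for $x\ne y$. List $y$ and all points $y+R\hat c$, where $\hat c$ belongs to the resulting cover and $R=j\eta\,\theta_\ell r_x$ for some $j\in[K/\eta]$, $\ell\in[K]$ and given point $x$. The size is as stated, since $0.4715(1+20\eta)<0.472$.

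Let $x^{(1)},\dots,x^{(K)}$ be the chosen points. By \eqref{eq:maurey}, some $y$ satisfies $\sum_\ell\theta_\ell\|x^{(\ell)}-y\|^2\le(1+\eta)V'$. Then $R_0=\sum_\ell\theta_\ell r_{x^{(\ell)}}$ satisfies $R_0^2\le(1+\eta)^3V'$. If $R_0=0$, then $y=c'$. Otherwise $R_0$ lies between its largest term and $K$ times that term, so one of the scales $R$ lies in $[R_0,(1+\eta)R_0]$. The point $(c'-y)/R$ belongs to the convex hull that was covered. Hence some listed point is at squared distance at most $\eps R^2\le\eps(1+\eta)^5V'\le(1-10\eta)\alpha V'$ from $c'$.
\end{proof}

\subsection{Selecting marginals with an expander}

\begin{algorithm}[htbp]
\caption{Deterministic algorithm for the Wasserstein barycenter problem}\label{alg:bary}
\begin{algorithmic}[1]
\State \textbf{Input}: Measures $\PP_1,\dots,\PP_k$, weights $\lambda$, and $\alpha\in(0,1]$.
\State Build the graph of Lemma~\ref{lem:exp} with a square number $m\in[2k,8k]$ of vertices and $\beta=\eta^2\alpha/10$.
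\State Label the vertices by marginals so that each label $i$ is used $m_i\ge k\lambda_i$ times. Give a vertex with label $i$ the weight $W=m\lambda_i/m_i\le8$.
\State For every vertex, apply Lemma~\ref{lem:normalize} to the atoms of the marginals that label its neighbors, with $\theta$ proportional to the weights of these neighbors. Let $S$ be the union of the lists.
\State \textbf{Output}: An optimal measure supported on $S$, computed by Lemma~\ref{lem:wx}.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $\alpha\in(0,1]$, the support built by Algorithm~\ref{alg:bary} satisfies
\[
v(S)\le(1+\alpha)v^*,\qquad |S|\le f(\alpha)\,k\,n^{0.472/\alpha+C}.
\]
The algorithm is deterministic. Its running time is $f(\alpha)\,n^{0.472/\alpha}$ times a polynomial in the input size whose degree does not depend on $\alpha$.
\end{thm}
\begin{proof}
The graph has degree $K\le f(\alpha)$, so each of the at most $8k$ calls to Lemma~\ref{lem:normalize} involves at most $Kn$ points. This gives the size bound. The time bound follows from Lemma~\ref{lem:wx} and the ellipsoid method.

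Fix a tuple with centroid $c$ and variance $V$. If $V=0$, every list contains $c$, so assume that $V>0$. For a vertex with label $i$, let $x$ be the $i$th atom of the tuple. Under the uniform distribution on vertices,
\[
\E W=1,\qquad \E[W(x-c)]=0,\qquad \E[W\|x-c\|^2]=V .
\]
Since $W\le8$, Lemma~\ref{lem:exp}(a) gives $\E(MW-1)^2\le8\beta^2$ and $\E\|M[W(x-c)]\|^2\le8\beta^2V$. Consider the following conditions at a uniformly random vertex:
\[
MW\ge1-\eta,\qquad \|M[W(x-c)]\|^2\le\eta^2\alpha V,\qquad M[W\|x-c\|^2]\le(1+\eta)V .
\]
By Markov's inequality, each of the first two fails with probability at most $\eta^2$, and the third holds with probability at least $\eta/2$. Some vertex therefore satisfies all three. The tuple's atoms at its neighbors have weighted mean $c'$ and variance $V'$ with
\[
\|c'-c\|\le2\eta\sqrt{\alpha V},\qquad V'\le(1+3\eta)V .
\]
Lemma~\ref{lem:normalize} now gives $w\in S$ such that
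\begin{equation}\label{eq:final}
\|w-c\|\le\Big(\sqrt{(1-10\eta)(1+3\eta)}+2\eta\Big)\sqrt{\alpha V}\le\sqrt{\alpha V}.
\end{equation}
Lemma~\ref{lem:wx} completes the proof.
\end{proof}

\begin{remark}
The set $S$ does not depend on the masses of the input atoms, so it can be reused when they change. For $k\ge n$ and sufficiently small fixed $\alpha$, the bound on $|S|$ is asymptotically smaller than the fourth root of the deterministic bound $(nk)^{\lceil1/\alpha\rceil}$ of \cite{WX}.
\end{remark}

\section{Extension to sparse barycenters}\label{sec:ext}

Let $v_m^\star$ be the value of \eqref{eq:wb} over measures with at most $m$ atoms, and let $v_m(S)$ be the value when these atoms must lie in $S$. Wang and Xie obtain $v_m(S)\le(1+\alpha)v_m^\star$ with $|S|\le(nk)^{\lceil1/\alpha\rceil}$. Their transfer argument also applies to our lists.

\begin{thm}\label{thm:sparse}
One can list a set $S$ of at most $f(\alpha)(nk)^{0.472/\alpha+C}$ points such that $v_m(S)\le(1+\alpha)v_m^\star$ for every $m\ge1$.
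\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:normalize} to all input atoms, with $K=\lceil4/(\eta^3\alpha)\rceil$ equal weights. Take any distribution on the atoms, with mean $c$ and variance $V$, and draw $K$ independent points from it. Their empirical second moment about $c$ is at most $(1+\eta)V$ with probability at least $\eta/2$. Their mean is farther than $\eta\sqrt{\alpha V}$ from $c$ with probability at most $\eta/4$. As in \eqref{eq:final}, some $w\in S$ thus satisfies $\|w-c\|^2\le\alpha V$.

Now take a measure with at most $m$ atoms and optimal transport plans to the $\PP_i$. The mass sent from one of its atoms, weighted by the $\lambda_i$ and normalized, is a distribution on the input atoms. Per unit of mass, that atom pays at least the variance $V$ of this distribution. Moving it to the corresponding $w\in S$, with the same plans, makes it pay at most $(1+\alpha)V$. Summing over the atoms proves the claim.
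\end{proof}

As in \cite{WX}, this bounds only the size of the candidate support. Computing $v_m(S)$ remains a mixed-integer problem.

\section{Conclusion and future work}\label{sec:end}

We have shown that a $(1+\alpha)$-approximate Wasserstein barycenter can be computed deterministically in time $f(\alpha)n^{0.472/\alpha}$ times a fixed polynomial, for all weights and in every dimension. The saving comes from maintaining an entropy model of the unknown tuple and sampling relative to it. We leave open the best possible coefficient of $1/\alpha$, both for candidate supports and for algorithms that also use the input masses. It would also be useful to reduce the lower-order terms enough for the method to be practical.

\end{document}
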